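\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathsf E}
\DeclareMathOperator{\PP}{\mathsf P}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathsf 1}
\newcommand{\eps}{\varepsilon}

\title{Almost sure convergence of drift estimators for arbitrary observation times in models with one or several fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

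\begin{document}
\maketitle

\begin{abstract}
We consider the regression model $X_t=\theta G(t)+B_t$ on a fixed interval, where $B$ is a sum of independent fractional Brownian motions with arbitrary Hurst indices. We determine exactly for which drifts $G$ the discrete-time maximum likelihood estimator converges almost surely to the continuous-time one along every sequence of designs with vanishing mesh, including designs chosen after looking at the data. The answer is an integral test of Kolmogorov type for the Fisher information lost in a gap between observations. When convergence fails, the test gives the limiting oscillation up to constant factors. The main tool is the fact that interpolation by the conditional mean of fractional Brownian motion is bounded in H\"older norms, uniformly over all sets of nodes. As examples, we treat H\"older weight functions and power drifts.
\end{abstract}

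\section{Introduction}

Many signals in finance, telecommunication and the natural sciences are recorded in a Gaussian noise with short or long memory. Their likelihood theory is most transparent when the whole trajectory is observed, but an actual estimate is computed from finitely many values. One therefore wants to know whether the discrete-time estimator approaches the continuous-time one on the trajectory at hand.

The question is nontrivial already for the model $X_t=\theta G(t)+W_t$, where $W$ is a Wiener process and $G'=g\in L_2[0,1]$. The maximum likelihood estimators (MLEs) based on a design $\tau=\{0=t_0<\dots<t_N=1\}$ and on the whole trajectory are
\[
\hat\theta_\tau=\frac{\sum_k\Delta_kG\,\Delta_kX/\Delta_kt}{\sum_k(\Delta_kG)^2/\Delta_kt},
\qquad
\hat\theta=\frac{\int_0^1g\,dX}{\int_0^1g^2\,dt}.
\]
As the mesh tends to zero, $\hat\theta_\tau\to\hat\theta$ in mean square. For nested designs the convergence is almost sure, by a martingale argument that goes back to Grenander \cite{Gre}. Non-nested partitions may behave quite differently, as is known for Riemann sums \cite{Jes,Rud} and for the quadratic variation \cite{Dud,dlV}. Moreover, neither statement covers observation times that are selected by inspecting the data.

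In this paper we study the model
\begin{equation}\label{eq:model}
X_t=\theta G(t)+B_t,\qquad B=B^{H_1}+b_2B^{H_2}+\dots+b_pB^{H_p},\qquad t\in[0,1],
\end{equation}
where $B^{H_i}$ are independent fractional Brownian motions, $0<H:=H_1<\dots<H_p<1$, and $b_i>0$. Other intervals reduce to $[0,1]$ by self-similarity. The continuous-time MLE was constructed in \cite{NVV} for fractional Brownian motion and in \cite{CCK} for the mixed model. Mishura, Ralchenko and Shklyar \cite{AJS,NA} treated general Gaussian noises and applied their theory to two fractional Brownian motions in \cite{MRS}; see \cite{MRY} for the computation of that estimator. They proved that $\hat\theta_\tau\to\hat\theta$ in mean square along equidistant grids and almost surely along dyadic grids \cite[Theorem~4]{MRS}.

We give a necessary and sufficient condition on an individual drift for almost sure convergence along \emph{all} designs (Theorem~\ref{th:main}). It involves only the information lost when a single interval is deleted from the record. To our knowledge, the criterion is new even for the Wiener process, where it characterizes the almost sure existence of the Hellinger integral $\int dG\,dW/dt$.

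The closest earlier results are of three kinds. Pathwise integration \cite{You,CKR} gives sufficient conditions for the existence of integrals with respect to $B$. Taylor's theorem on the exact variation of Brownian paths \cite{Tay} and its extensions (see \cite{BW}) concern a supremum over all partitions of a homogeneous functional. The idea of combining an upper-class test with a covering by disjoint intervals comes from there. Finally, Talagrand's theorem \cite{Tal} characterizes bounded Gaussian processes by majorizing measures, which in our problem would live on the set of all designs. Our test needs only a time change of the interval.

For $H\ne\frac12$ there is a further obstacle: the weight of each observation in $\hat\theta_\tau$ depends on all the observation times. We overcome it by showing that the interaction between the gaps of any design is a contraction with constant $|\cos\pi H|$. This yields Theorem~\ref{th:stab}, a fractional counterpart of the mesh-independent bounds for polynomial splines \cite{Sha}.

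The estimators are described in Section~\ref{sec:est}, and the criterion is stated in Section~\ref{sec:main}. Section~\ref{sec:appl} contains applications. The main proofs are given in three appendices.

\section{Estimators for discrete-time and continuous-time observations}\label{sec:est}

Let $\cH$ be the Cameron--Martin space of $B$ on $[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We assume that $0\ne G\in\cH$, which is the condition for the continuous-time likelihood to exist. Thus $G(t)=\E ZB_t$ for a unique $Z$ in the closed linear span of $B$, and $\E Z^2=\|G\|^2$. Under the assumptions of \cite{MRS}, $Z=\int_0^1h\,dB$, where $h$ solves the integral equation considered there. For a closed set $F$ put $Z_F=\E(Z\mid B_t,\ t\in F)$. The Fisher information in $\{X_t,\ t\in F\}$ equals $\E Z_F^2$.

A \emph{design} is a finite set $\tau\subset[0,1]$ containing $0$ and $1$. Its \emph{gaps} are the components of $[0,1]\setminus\tau$, and $|\tau|$ is the length of the largest gap. We write $D_n=2^{-n}\mathbb Z\cap[0,1]$. Let $\Sigma_\tau$ be the covariance matrix of $B$ on $\tau\setminus\{0\}$, and let $G_\tau$, $X_\tau$ be the corresponding vectors of values. The MLEs are
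\begin{equation}\label{eq:mle}
\hat\theta_\tau=\frac{G_\tau^\top\Sigma_\tau^{-1}X_\tau}{G_\tau^\top\Sigma_\tau^{-1}G_\tau}=\theta+\frac{Z_\tau}{\E Z_\tau^2},
\qquad
\hat\theta=\theta+\frac{Z}{\|G\|^2}.
\end{equation}
Approximating $Z$ by finite combinations of values of $B$, we see that
\begin{equation}\label{eq:L2}
\sup_{|\tau|<\eta}\E(Z-Z_\tau)^2\to0,\qquad\eta\to0.
\end{equation}

For a finitely supported signed measure $\nu$ of total mass zero put
\[
U_i\nu(x)=-\frac12\int|x-t|^{2H_i}\,\nu(dt),\qquad U=U_1,\qquad\widetilde U=\sum_{i\ge2}b_i^2U_i .
\]
Since $\Sigma_\tau$ is nonsingular, every function $f$ agrees on $\tau$ with a unique function
\begin{equation}\label{eq:P}
\cP_\tau f=\mathrm{const}+U\nu+\widetilde U\nu,
\end{equation}
where $\nu$ is such a measure carried by $\tau$. In particular, $\cP_\tau B(t)=\E(B_t\mid B_u,\ u\in\tau)$ and $Z_\tau=\langle G,\cP_\tau B\rangle$. Denote by $[f]_\beta$ the H\"older seminorm of order $\beta$ on $[0,1]$.

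\begin{theorem}[Stability of interpolation]\label{th:stab}
Let $B=B^H$ and $\max(0,2H-1)<\beta<\min(2H,1)$. Then $[\cP_\tau f]_\beta\le C_{H,\beta}[f]_\beta$ for all functions $f$ and all designs $\tau$.
\end{theorem}

\begin{remark}
The range is sharp up to its endpoints. If $\beta>2H$, the interpolant need not be H\"older continuous of order $\beta$. If $\beta<2H-1$, take $\tau=\{0,\delta,1\}$ and the values $0,\delta^\beta,0$. Then $\cP_\tau f(\frac12)\sim H(2^{1-2H}-\frac12)\delta^{\beta+1-2H}\to\infty$ as $\delta\to0$.
\end{remark}

Below, $c$ and $C$ denote positive constants that may change from line to line. Unless the context indicates otherwise, they depend only on the noise.

\section{Criterion of convergence of the discrete-time estimator}\label{sec:main}

For an open interval $I\subset(0,1)$ put
\[
\zeta(I)=Z-Z_{[0,1]\setminus I},\qquad\sigma(I)^2=\E\zeta(I)^2 .
\]
Thus $\sigma(I)^2$ is the Fisher information lost when the observations on $I$ are deleted. Equivalently,
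\begin{equation}\label{eq:sigma}
\sigma(I)=\sup\{\langle G,f\rangle:\ \|f\|\le1,\ f=0\text{ outside }I\}.
\end{equation}
For the Wiener process, $\sigma(I)^2=\int_I(g-g_I)^2dt$, where $g_I$ is the mean of $g$ over $I$. Lemma~\ref{lem:hats} gives a two-sided estimate of $\sigma(I)$ in general.

\begin{definition}
A \emph{time change of length $M$} is a continuous nondecreasing function $q\colon\R\to[0,1]$ such that $q(0)=0$ and $q(M)=1$. Write $\sigma_q(u,v)=\sigma\bigl((q(u),q(v))\bigr)$ and put
\[
\cK(q)=\iint_{u<v}\frac{\sigma_q(u,v)}{(v-u)^2}\exp\left\{-\frac{(v-u)^2}{\sigma_q(u,v)^2}\right\}du\,dv,
\]
the integrand being zero where $\sigma_q=0$. Let $\Phi(G)\in[0,\infty]$ be the infimum of the lengths of time changes with $\cK(q)<\infty$.
\end{definition}

\begin{theorem}[Convergence for arbitrary observation times]\label{th:main}
In the model \eqref{eq:model}, the limit
\[
\Delta=\lim_{\eta\to0}\ \sup_{|\tau|<\eta}|\hat\theta_\tau-\hat\theta|
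\]
is almost surely equal to a constant in $[0,\infty]$, and
\begin{equation}\label{eq:main}
c\,\Phi(G)\le\|G\|^2\Delta\le C\,\Phi(G).
\end{equation}
There is a nonrandom sequence of designs with $|\tau_n|\to0$ such that $\limsup_n|\hat\theta_{\tau_n}-\hat\theta|=\Delta$ almost surely. Consequently, the following statements are equivalent.
\begin{enumerate}
\item $\hat\theta_{\tau_n}\to\hat\theta$ almost surely for every nonrandom sequence of designs with $|\tau_n|\to0$.
\item With probability one, $\hat\theta_\tau\to\hat\theta$ uniformly as $|\tau|\to0$. In particular, the designs may depend on the trajectory in an arbitrary way.
\item For every $M>0$ there is a time change $q$ of length $M$ with $\cK(q)<\infty$.
\end{enumerate}
\end{theorem}

\section{Application to models with various drifts and noises}\label{sec:appl}

\subsection{Conditions in terms of sums over the gaps}

Put $\Psi(x)=\sqrt{\log\log(16+1/x)}$. The sums below run over the gaps $I$ of $\tau$.

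\begin{corollary}\label{cor:sums}
We have
\[
c\limsup_{|\tau|\to0}\sum_I\sigma(I)\le\Phi(G)\le C\limsup_{|\tau|\to0}\sum_I\sigma(I)\Psi(\sigma(I)).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:L2}, $\delta_\eta=\sup_{|I|<\eta}\sigma(I)\to0$. Apply Lemma~\ref{lem:suff} to the constants $Y_I=\sigma(I)$, with $\min(\sigma,\delta_\eta)$ in place of $\sigma$. Dominated convergence gives the first inequality.

Let $m(J)$ be the supremum of $\sum\sigma(I)\Psi(\sigma(I))$ over disjoint intervals $I\subset J$. On each gap $J$ of $D_k$, Lemma~\ref{lem:clock} gives, after rescaling, a time change of length arbitrarily close to $4m(J)$ with $\sigma_q\Psi(\sigma_q)\le(v-u)/2$. The integrand of $\cK(q)$ is then at most $(v-u)^{-1}\exp\{-4\Psi(v-u)^2\}$, which is integrable near the diagonal. Use Remark~\ref{rem:glue} and let $k\to\infty$.
\end{proof}

\subsection{The model with a H\"older weight function}

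Let $L_nf$ be the polygonal interpolant of $f$ on $D_n$. Suppose that $Z=\int_0^1h\,dB$, the mean-square limit of $\int_0^1h\,d(L_nB)$, and let $\omega_h$ be the modulus of continuity of $h$.

\begin{corollary}
If $\omega_h(\delta)=o\bigl(\delta^{1-H}/\sqrt{\log\log(1/\delta)}\bigr)$, then $\Delta=0$. For every noise \eqref{eq:model}, this statement becomes false if $o$ is replaced by $O$.
\end{corollary}

\begin{proof}
The coefficient $c_\lambda$ of Lemma~\ref{lem:hats} equals $(|\lambda|/2)^H$ times the difference of the means of $h$ over the two halves of $\lambda$. By that lemma, the assumption gives $\sigma(I)=o(|I|/\Psi(|I|))$, and Corollary~\ref{cor:sums} applies.

Now take $h(t)=\sum_{l\ge2}b^{-l(1-H)}(\log l)^{-1/2}\sin(2\pi b^lt)$, where $b$ is a large power of $2$. It satisfies the $O$-condition. If $\lambda$ is a dyadic interval of length $b^{-l}$, the terms after the $l$th do not contribute to $c_\lambda$, and the earlier ones contribute $O(b^{-H})$ times as much as the $l$th. Hence $\sigma(I)\ge c_0|I|/\Psi(|I|)$ for all $I$, with some $c_0>0$.

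Let $q$ have length $M$, let $0<y<M$, and put $Q(u)=q(u+y)-q(u)$. Then $\int Q\,du=y$, and the set where $Q\ge y/(4M)$ carries at least half of this integral. Therefore
\[
\cK(q)\ge\int_0^M\frac{c_0}{2y\,\Psi(\frac y{4M})}\exp\Bigl\{-\frac{16M^2}{c_0^2}\Psi\Bigl(\frac y{4M}\Bigr)^2\Bigr\}\,dy .
\]
This diverges if $4M<c_0$. So $\Phi(G)\ge c_0/4$.
\end{proof}

\subsection{The model with several fractional Brownian motions and power drift}

\begin{corollary}
Let $G(t)=t^{\alpha+1}$ with $\alpha>H-1$. Then $\Delta=0$. In particular, this holds for the model $X_t=\theta t+B^{H_1}_t+B^{H_2}_t$ with any $H_1,H_2\in(0,1)$.
\end{corollary}

\begin{proof}
As in \eqref{eq:dyadic} below, $G(t)=\sum_{R\le8}R^{\alpha+1}\phi(t/R)$, where $R$ runs over powers of $2$ and $\phi$ is a smooth bump vanishing near $0$. Since $\|\phi(\cdot/R)\|\le CR^{-H}$, we have $G\in\cH$. Take a small $\delta\in(0,\alpha+1-H)$. By Proposition~\ref{prop:stab}(b), the functions $B-\cP_\tau B$ are almost surely bounded in $[\cdot]_{H-\delta/2}$, and they vanish on $\tau$. Hence $f=\cP_\tau B-\cP_{\tau'}B$ satisfies $[f]_{H-\delta}=O(\eta^{\delta/2})$, uniformly over $|\tau|,|\tau'|<\eta$. Let $\nu$ be the measure of $f=\cP_{\tau\cup\tau'}f$. By Proposition~\ref{prop:stab}(a),
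\[
|Z_\tau-Z_{\tau'}|=\Bigl|\int G\,d\nu\Bigr|\le C[f]_{H-\delta}\sum_{R\le8}R^{\alpha+1-H-\delta}=O(\eta^{\delta/2}).
\]
It remains to use \eqref{eq:mle} and \eqref{eq:L2}.
\end{proof}

\appendix

\section{Interpolation with power kernels}\label{app:A}

Put $s=H+\frac12$. Fix $\eps\in(0,\min(H,1-H))$, with $\eps\le H_2-H$ if $p>1$, so small that
\[
\kappa:=\frac{|\cos\pi H|}{\pi}\int_0^\infty\Bigl(\frac{2(1+t)^2}{t}\Bigr)^{\eps}\frac{dt}{\sqrt t\,(1+t)}<1 .
\]
This is possible because $\kappa\to|\cos\pi H|$ as $\eps\to0$.

A \emph{weight} is a positive function $w$ on $\R\times(0,\infty)$ whose logarithm is $\eps$-Lipschitz in the hyperbolic metric. Then
\begin{equation}\label{eq:w}
w(x',y')\le w(x,y)\Bigl(\frac{(x-x')^2+(y+y')^2}{yy'}\Bigr)^{\eps},
\end{equation}
the function $y^\eps w(x,y)$ is nondecreasing in $y$, and $y^{-\eps}w(x,y)$ is nonincreasing. We write $f\prec w$ if
\[
|f(x)-f(x')|\le|x-x'|^Hw(x,|x-x'|)\quad\text{for all }x\ne x'\text{ in }[0,1].
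\]
Given a design $\tau$, put $d(x)=\dist(x,\tau)$.

\begin{proposition}\label{prop:stab}
There is $\eta_0>0$, with $\eta_0=\infty$ if $p=1$, such that the following holds. Let $|\tau|<\eta_0$, $f\prec w$, and let $\nu$ be the measure in \eqref{eq:P}. Then
\begin{enumerate}
\item[(a)] for all $x\in\R$, $R>0$ and all smooth $\phi$ supported in $[-1,1]$,
\[
\Bigl|\int\phi\Bigl(\frac{t-x}R\Bigr)\nu(dt)\Bigr|\le C\|\phi\|_{C^4}R^{-H}w(x,R);
\]
\item[(b)] $\cP_\tau f\prec Cw$, and $|(\cP_\tau f)''(x)|\le Cd(x)^{H-2}w(x,d(x))$ on $[0,1]\setminus\tau$.
\end{enumerate}
\end{proposition}

\subsection{The Poisson kernel of a gap}

For $I=(a,b)$ put $\varrho_I(y)=|y-a|\,|y-b|/(b-a)$. For a half-line $I$ with endpoint $a$ put $\varrho_I(y)=|y-a|$. For $x\in I$ and $y\notin\bar I$ let
\[
P_I(x,y)=\frac{\cos\pi H}{\pi}\Bigl(\frac{\varrho_I(x)}{\varrho_I(y)}\Bigr)^{s}\frac1{|x-y|},
\qquad
\chi(x,y)=\frac{2(x-y)^2}{\varrho_I(x)\varrho_I(y)} .
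\]
For $H<\frac12$ this is the kernel of M.~Riesz \cite{Rie}. The projective invariance used below was applied to fractional Brownian motion by Molchan \cite{Mol}.

\begin{lemma}
Let $u=\mathrm{const}+U\nu$, where $\nu$ has no atoms in the open interval $I$. Let $l_I$ be the affine function that agrees with $u$ at the endpoints of $I$ (a constant if $I$ is a half-line). Then for $x\in I$ and $s-1<\gamma<s$,
\begin{align}
\int_{\R\setminus I}P_I(x,y)\,(u-l_I)(y)\,dy&=(u-l_I)(x),\label{eq:poisson}\\
\int_{\R\setminus I}|P_I(x,y)|\,\varrho_I(y)^\gamma dy&=\frac{|\cos\pi H|}{\cos\pi(\gamma-H)}\,\varrho_I(x)^\gamma,\label{eq:mass}\\
\int_{\R\setminus I}|P_I(x,y)|\,\varrho_I(y)^H\chi(x,y)^\eps dy&=\kappa\,\varrho_I(x)^H.\label{eq:cross}
\end{align}
\end{lemma}

\begin{proof}
First let $H<\frac12$, and let $v$ be either $l_I$ or $|\cdot-t|^{2s-1}$ with $t\notin I$. The function $F=\varrho_I^{-s}v$ extends analytically from $I$ to $\mathbb C\setminus(\R\setminus I)$, vanishes at infinity, and has integrable singularities. Since $\sin\pi(s-1)=-\sin\pi s$, for $y\notin\bar I$ we have
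\[
\operatorname{Im}F(y+i0)=\operatorname{sign}(y-x)\sin(\pi s)\,\varrho_I(y)^{-s}v(y).
\]
Cauchy's formula gives $v(x)=\int P_I(x,y)v(y)\,dy$, and \eqref{eq:poisson} follows.

Next, $u-l_I=O(\dist(y,I)^{\min(2H,1)})$ near the endpoints, and $u=O(1+|y|^{2H-1})$ at infinity, since $\nu$ has mass zero. The same bounds hold locally uniformly for complex $H$, with $\operatorname{Re}H$ in the exponents. So both sides of \eqref{eq:poisson} are analytic in the strip $0<\operatorname{Re}H<1$, and the identity holds there.

The same Cauchy argument with $v=1$ and the exponent $s-\gamma$ gives \eqref{eq:mass}. For \eqref{eq:cross}, substitute $t=\bigl|\frac{(y-a)(b-x)}{(b-y)(x-a)}\bigr|$, or $t=\varrho_I(y)/\varrho_I(x)$ for a half-line. Then $|dt|/t=dy/\varrho_I(y)$ and $\chi=2(1+t)^2/t$.
\end{proof}

\subsection{The proof for one fractional Brownian motion}

Let $p=1$. Extend $f$ to $\R$ by constants. The inequality defining $f\prec Cw$ then holds on $\R$. Put $r=f-\cP_\tau f$. For $x\notin\tau$ let $I$ be the component of $\R\setminus\tau$ containing $x$, and put
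\[
\varrho(x)=\varrho_I(x)\in[d(x)/2,d(x)],\qquad\Omega(x)=\varrho(x)^Hw(x,\varrho(x)).
\]

\emph{Step 1: $|r|\le C\Omega$.} The number $A=\sup|r|/\Omega$ is finite. Indeed, $\Omega\ge c\varrho^{H+\eps}$ near $\tau$ and $\Omega\ge c|x|^{H-\eps}$ at infinity, with constants depending on $w$, while $\cP_\tau f$ is H\"older continuous of order $\min(2H,1)$ and is $O(1+|x|^{2H-1})$ at infinity. By \eqref{eq:poisson},
\begin{equation}\label{eq:res}
r(x)=(f-l_I)(x)-\int P_I(x,y)(f-l_I)(y)\,dy+\int P_I(x,y)r(y)\,dy .
\end{equation}
If $y\notin I$ and $0<h\le\dist(y,I)$, then $h\le\varrho_I(y)$ and $h+\varrho(x)\le|x-y|$. So \eqref{eq:w} gives
\begin{equation}\label{eq:key}
h^Hw(y,h)\le w(x,\varrho(x))\,\varrho_I(y)^H\chi(x,y)^\eps .
\end{equation}
Taking $h=\varrho(y)$ and using \eqref{eq:cross}, we bound the last term of \eqref{eq:res} by $\kappa A\Omega(x)$.

Let $y^*$ be the endpoint of $I$ nearest to $y$, and write $f(y)-l_I(y)=(f(y)-f(y^*))-(l_I(y)-l_I(y^*))$. The first difference contributes at most $C\Omega(x)$ to \eqref{eq:res}, by \eqref{eq:key} with $h=|y-y^*|$. The second difference vanishes for a half-line. For bounded $I$ its modulus is at most
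\[
C\,\Omega(x)\bigl(|I|/\varrho(x)\bigr)^{H+\eps}\,|y-y^*|/|I| .
\]
Choose $\gamma$ with $\max(\frac12,H+\eps)\le\gamma<\min(1,s)$. Then $|y-y^*|/|I|\le2(\varrho_I(y)/|I|)^\gamma$ for all $y\in\R$. By \eqref{eq:mass}, the second difference also contributes at most $C\Omega(x)$. Thus $A\le C+\kappa A$, and so $A\le C$.

\emph{Step 2: proof of (a).} We may assume that $d(x)\le R$. Put $R_y=R+|y-x|$, so that $R_y\ge\varrho(y)$. By Step 1,
\[
|\cP_\tau f(y)-f(x)|\le CR_y^H(R_y/R)^\eps w(x,R),\qquad y\in\R .
\]
Let $\tilde\phi$ have Fourier transform $|\omega|^{1+2H}\hat\phi(\omega)$. Then $\int\tilde\phi=0$ and $|\tilde\phi(t)|\le C\|\phi\|_{C^4}(1+|t|)^{-2-2H}$. The spectral representation of $B^H$ gives
\[
\int\phi\Bigl(\frac{t-x}R\Bigr)\nu(dt)=c\,R^{-1-2H}\int\bigl(\cP_\tau f(y)-f(x)\bigr)\,\tilde\phi\Bigl(\frac{y-x}R\Bigr)dy,
\]
and (a) follows.

\emph{Step 3: (a) implies (b), for every $p$.} A dyadic partition of unity provides even smooth functions $\phi_i$, supported in $\{\frac14\le|t|\le1\}$, such that
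\begin{equation}\label{eq:dyadic}
U_i\nu(x)=\sum_{R\le8}R^{2H_i}\int\phi_i\Bigl(\frac{t-x}R\Bigr)\nu(dt),\qquad x\in[-1,2],
\end{equation}
where $R$ runs over powers of $2$. By (a), the $m$th derivative of the term with index $R$ is at most $CR^{2H_i-H-m}w(x,R)\le CR^{H-m}w(x,R)$, $m=0,1,2$. It vanishes if $R\le d(x)$. Summing with $m=2$ gives the bound on the second derivative. For an increment of length $y$, use $m=0$ when $R\le y$ and $m=1$ when $R>y$. This proves Proposition~\ref{prop:stab} for $p=1$.

\begin{proof}[Proof of Theorem~\ref{th:stab}]
Repeat Steps 1--3 with $\eps=|\beta-H|<\min(H,1-H)$ and $w(x,y)=[f]_\beta\,y^{\beta-H}$. Replace \eqref{eq:key} by $h^Hw(y,h)\le[f]_\beta\,\varrho_I(y)^\beta$, and \eqref{eq:cross} by \eqref{eq:mass} with $\gamma=\beta$. The constant $\kappa$ is then replaced by $|\cos\pi H|/\cos\pi(\beta-H)<1$.
\end{proof}

\subsection{The proof for a sum of fractional Brownian motions}

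Write $[\cdot]_\pm=[\cdot]_{H\pm\eps}$. These seminorms correspond to the weights $y^{\pm\eps}$. The measure $\nu$ in \eqref{eq:P} is the one that the case $p=1$ assigns to $U\nu$, and also to $f-\widetilde U\nu$. Hence that case, formula \eqref{eq:dyadic} and the inequality $\eps\le H_2-H$ give
\begin{equation}\label{eq:pert}
[\widetilde U\nu]_+\le C[U\nu]_-,\qquad[U\nu]_-\le C[f]_-+C[\widetilde U\nu]_- .
\end{equation}
We claim that $[U\nu]_-\le C[f]_-$ when $|\tau|$ is small enough. As in \cite{MRS}, we treat the smoother components as a compact perturbation and obtain uniqueness from positivity.

If the claim fails, there are $\tau_n$, $f_n$, $\nu_n$ with $|\tau_n|\to0$, $[f_n]_-\to0$ and $[U\nu_n]_-=1$. The measures $\nu_n$ satisfy (a) with $w=y^{-\eps}$. So a subsequence converges to a distribution $\nu$ of mass zero supported in $[0,1]$. Split $\nu_n$ into the parts assigned to $f_n$ and to $-\widetilde U\nu_n$. The first part tends to zero, so by \eqref{eq:pert} the limit $\nu$ satisfies (a) with $w=Cy^{\eps}$.

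Define $u=U\nu+\widetilde U\nu$ by \eqref{eq:dyadic}. This function is H\"older continuous of order $H+\eps$ on $[-1,2]$, and it is the uniform limit of $U\nu_n+\widetilde U\nu_n$. Therefore it is constant on $[0,1]$. Let $\psi_h=h^{-1}\psi(\cdot/h)$, where $\psi$ is smooth, supported in $[-1,1]$, and satisfies $\hat\psi\ge0$, $\hat\psi(0)=1$. The spectral representation for $\nu_n$ and Fatou's lemma give
\[
c\int|\hat\nu(\omega)|^2\,\hat\psi(h\omega)\,|\omega|^{-1-2H}d\omega\le\int\bigl(u(x)-u(0)\bigr)(\nu*\psi_h)(x)\,dx .
\]
The integrand on the right vanishes outside $[-h,0]\cup[1,1+h]$ and is $O(h^{H+\eps}h^{-1-H+\eps})$. Letting $h\to0$, we get $\nu=0$. Thus $\widetilde U\nu_n\to0$ uniformly while $[\widetilde U\nu_n]_+$ stays bounded, whence $[\widetilde U\nu_n]_-\to0$. This contradicts \eqref{eq:pert} and proves the claim.

Finally, let $f\prec w$. On $[0,1]\times(0,1]$ we have $cy^\eps w(0,1)\le w(x,y)\le Cy^{-\eps}w(0,1)$. So $[\widetilde U\nu]_+\le C[f]_-\le Cw(0,1)$, and $f-\widetilde U\nu\prec Cw$. Now (a) follows from the case $p=1$, and (b) from Step 3.\qed

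\section{Variation of Gaussian interval functions}\label{app:B}

For a family $Y=(Y_I)$ indexed by open intervals, let $\cV(Y)=\sup\sum|Y_I|$, the supremum being over finite collections of disjoint intervals. In this appendix $\sigma$ is any bounded nonnegative interval function that is monotone under inclusion, and $\cK$ is defined by it. All statements apply equally to a subinterval in place of $[0,1]$.

\begin{lemma}\label{lem:suff}
Let $Y$ be a countable family of random variables. Suppose that for some $K$, all open intervals $J$ and all $t>0$,
\[
\PP\Bigl(\sup_{I\subset J}|Y_I|>t\Bigr)\le2\exp\{-t^2/(K\sigma(J))^2\}.
\]
Then $\E\cV(Y)\le CK(M+\cK(q))$ for every time change $q$ of length $M$.
\end{lemma}

\begin{proof}
Put $Y^*(u,v)=\sup\{|Y_I|:I\subset(q(u),q(v))\}$. Let $q^{-1}(I)=(u_I,v_I)$, $\ell_I=v_I-u_I$ and $S_I=[u_I-\ell_I,u_I]\times[v_I,v_I+\ell_I]$. On $S_I$ we have $|Y_I|\le Y^*$ and $v-u\le3\ell_I$. Averaging over $S_I$ gives
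\[
|Y_I|\le3K\ell_I+9\iint_{S_I}\frac{(Y^*(u,v)-K(v-u))^+}{(v-u)^2}\,du\,dv .
\]
For disjoint intervals, $\sum\ell_I\le M$ and each point lies in at most three squares $S_I$. The expectation of the numerator is at most $\sqrt\pi K\sigma_q\exp\{-(v-u)^2/\sigma_q^2\}$.
\end{proof}

\begin{lemma}\label{lem:clock}
Let $m\ge0$ be a superadditive function of open intervals such that $m(J_n)\to m(J)$ whenever $J_n\uparrow J$. If $m((0,1))\le m_0$ and $m_0>0$, there is a time change $q$ of length $2m_0$ with $m\bigl((q(u),q(v))\bigr)\le v-u$ for all $u<v$.
\end{lemma}

\begin{proof}
Let $q$ be the generalized inverse of the strictly increasing function $F(t)=m((0,t))+m_0t$. If $q(u)<a<b<q(v)$, then $m((a,b))\le F(b)-F(a)\le v-u$. Let $(a,b)\uparrow(q(u),q(v))$.
\end{proof}

The next lemma is the converse of Lemma~\ref{lem:suff}. For a family $\zeta$ indexed by all open intervals, let $m_\zeta(J)$ be the supremum of $\E\cV$ over finite subfamilies whose intervals lie in $J$.

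\begin{lemma}\label{lem:nec}
Let $\zeta$ be a centered Gaussian family such that $\E\zeta(I)\zeta(J)=\sigma(I)^2$ for $I\subset J$, and $\zeta(J_n)\to\zeta(J)$ in mean square whenever $J_n\uparrow J$. If $m_\zeta((0,1))\le m_0$ and $m_0>0$, there is a time change $q$ of length $34m_0$ with $\cK(q)\le Cm_0$.
\end{lemma}

\begin{proof}
By homogeneity we may take $m_0=\frac12$. Let $q_0$ be given by Lemma~\ref{lem:clock} for $m=m_\zeta$. For a window $R=[u,v)$ write $\zeta_R$ and $\sigma_R$ for the values on $(q_0(u),q_0(v))$. Since $\E|\zeta_R|\le|R|$, we have $\sigma_R^2\le2|R|^2$. Put $p_R=\exp\{-72|R|^2/\sigma_R^2\}$.

Fix a window $R_0$ and consider the windows $R$ obtained from it by repeated halving. The maximal ones with $|\zeta_R|\ge4|R|$ are disjoint. By the choice of $q_0$, their total length has expectation at most $|R_0|/4$. Hence, for $u$ in a subset of $R_0$ of measure at least $|R_0|/2$, the windows $R_0\supset R_1\supset\cdots$ containing $u$ satisfy
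\[
\PP\bigl(|\zeta_{R_i}|\ge4|R_i|\text{ for some }i\bigr)\le\tfrac12 .
\]
Fix such a point $u$. The differences $\zeta_{R_l}-\zeta_{R_{l+1}}$ are independent; let $v_l$ be their variances. If one of them has modulus at least $6|R_l|$, the event above occurs. So the probabilities of these events have sum at most $\log2$. The lower bound $ce^{-x^2}$ for the standard normal tail gives
\[
\sum_lx_l\le C,\qquad\text{where }x_l=\exp\{-36|R_l|^2/v_l\}\le e^{-18}.
\]
Since $\sigma_{R_i}^2=\sum_{l\ge i}v_l$, there is $l\ge i$ with $v_l\ge2^{i-l-1}\sigma_{R_i}^2$. For this $l$ we have $p_{R_i}\le x_l^{2^{l-i}}$. Consequently $\sum_ip_{R_i}\le2\sum_lx_l\le C_0$.

This holds on half of \emph{every} window $R_0$, so the stopping argument of John and Nirenberg \cite{JN} applies. Stop at the first window where the partial sum exceeds $C_0$, and restart in its two halves. As $p_R\le1$, the sum $\sum_{R\ni u}p_R$ exceeds $k(C_0+1)$ on a set of measure at most $2^{-k}|R_0|$. Thus $\sum_R|R|p_R\le C|R_0|$. Taking $R_0=[a,a+1)$ and integrating over $a\in[-2,1]$, we obtain
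\begin{equation}\label{eq:carl}
\sum_{n\ge0}\int_\R p_{[u,u+2^{-n})}\,du\le C .
\end{equation}

Put $q(u)=q_0(u/17)$. Then $\cK(q)=\iint\sigma_{q_0}(v-u)^{-2}\exp\{-289(v-u)^2/\sigma_{q_0}^2\}\,du\,dv$. For $2^{-n-1}<v-u\le2^{-n}$ this integrand is at most $2^{n+2}p_{[u,u+2^{-n})}$, so \eqref{eq:carl} bounds the integral over $v-u\le1$. The rest is bounded because $\sigma\le1$ and $\sigma_{q_0}(u,v)=0$ unless $[u,v]$ meets $[0,1]$.
\end{proof}

\begin{remark}\label{rem:glue}
Suppose that each gap of $D_k$ has a time change with finite $\cK$. Concatenate them, inserting intervals of constancy of length $\delta$ between them. The region $v-u<\delta$ contributes at most the sum of the separate integrals, and the region $v-u\ge\delta$ always contributes a finite amount. Letting $\delta\to0$, we see that $\Phi(G)$ does not exceed the sum of the lengths.
\end{remark}

\section{Proof of the criterion}\label{app:C}

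We use two standard facts; see \cite[Chapter~2]{AT} and \cite[Chapter~3]{LT}. First, let $S$ be the supremum of the moduli of a countable centered Gaussian family whose variances are at most $v$. If $S<\infty$ with positive probability, then $\E S<\infty$ and
\begin{equation}\label{eq:borell}
\PP(|S-\E S|>t)\le2e^{-t^2/(2v)} .
\end{equation}
Second, the expected maximum of a centered Gaussian vector does not decrease when the variances of all differences of its coordinates increase (the Sudakov--Fernique inequality).

Let $\rho$ be the hyperbolic distance, and put
\[
w_B(z)=\sup_{x\ne x'\in[0,1]}\frac{|B_x-B_{x'}|}{|x-x'|^H}\,e^{-\eps\rho(z,(x,|x-x'|))}.
\]
Then $w_B$ is a random weight, $B\prec w_B$, and
\begin{equation}\label{eq:wB}
\E\exp\{w_B(z)^2/C\}\le2\quad\text{for all }z.
\end{equation}
Indeed, $w_B(z)$ is bounded by a linear combination of the analogous suprema for the two-sided processes $B^{H_i}$, taken with exponents $H_i$ over all real $x,x'$. By affine invariance their laws do not depend on $z$. They are finite by the standard bound $|B^{H_i}_{x+y}-B^{H_i}_x|=O\bigl(y^{H_i}\log^{1/2}(2+|x|+y+1/y)\bigr)$. So \eqref{eq:borell} applies.

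\subsection{Expansion in hat functions}

The letters $\lambda,\mu$ denote intervals of the form $(x-2^{-j},x+2^{-j})$ with $j\ge1$ and $x\in D_j\setminus\{0,1\}$. We call $j=j(\lambda)$ the level of $\lambda$. Such an interval is dyadic exactly when $x\notin D_{j-1}$. Put
\[
e_\lambda(t)=2^{-jH}(1-2^j|t-x|)^+,\qquad c_\lambda=\langle G,e_\lambda\rangle,\qquad\xi_\lambda(f)=2^{jH}(f-L_{j-1}f)(x).
\]
Thus $\xi_\lambda=0$ unless $\lambda$ is dyadic, and $L_nf(t)=tf(1)+\sum_{j(\lambda)\le n}\xi_\lambda(f)e_\lambda(t)$ if $f(0)=0$. Part (i) of the next lemma is a version of well-known properties of the Schauder system, cf.\ \cite{CKR}.

We also need an expansion of Whitney type, adapted to a design $\tau$. Let $T_jf$ be the polygonal function on $D_j$ whose value at $x\in D_j$ is $f(x)$ if $d(x)\ge4\cdot2^{-j}$, and zero otherwise. Then
\[
T_nf=\sum_{j(\lambda)\le n}a_\lambda(f)e_\lambda,\qquad a_\lambda(f)=2^{jH}(T_jf-T_{j-1}f)(x).
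\]
With $d_\lambda=2^jd(x)$, we have
\begin{equation}\label{eq:a}
a_\lambda(f)=0\ \text{ if }d_\lambda<4,\qquad
a_\lambda(f)=\xi_\lambda(f)\ \text{ if }d_\lambda\ge9,\qquad
|a_\lambda(f)|\le2^{jH+1}\max_{\bar\lambda}|f| .
\end{equation}

\begin{lemma}\label{lem:hats}
\textup{(i)} For any real numbers $a_\lambda$, both $\var\sum a_\lambda\xi_\lambda(B)$ and $\|\sum a_\lambda e_\lambda\|^2$ are at most $C\sum a_\lambda^2$.

\textup{(ii)} For every open interval $I$,
\[
c\sum_{\lambda\subset I}c_\lambda^2\le\sigma(I)^2\le C\sum_{\lambda\subset I}c_\lambda^2,
\]
and $\zeta(I_n)\to\zeta(I)$ in mean square whenever $I_n\uparrow I$.
\end{lemma}

\begin{proof}
(i) It suffices to consider $B=B^H$. Indeed, the other components decrease the Cameron--Martin norm, and their coefficients carry extra factors $2^{-j(H_i-H)}\le1$. For $\nu$ of mass zero, $\var\int B^Hd\nu=c\int|\hat\nu|^2|\omega|^{-1-2H}d\omega$. By duality, $\|f\|^2\le C\int|\hat f|^2|\omega|^{1+2H}d\omega$ for compactly supported $f$ with $f(0)=0$. So both quantities are bounded by integrals of the form
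\[
C\int\Bigl|\sum_j2^{-j/2}(\psi p_j)(2^{-j}\omega)\Bigr|^2d\omega,\qquad\psi(\omega)=\frac{1-\cos\omega}{|\omega|^\gamma}.
\]
Here $\gamma$ equals $H+\frac12$ or $\frac32-H$, and $p_j$ is the trigonometric polynomial whose coefficients are the relevant $a_\lambda$ of level $j$. Let $k(\omega)=|\omega|^\delta+|\omega|^{-\delta}$ with a small $\delta>0$. Then $\sum_jk(2^{-j}\omega)^{-2}$ and the $2\pi$-periodization of $(k\psi)^2$ are bounded. The Cauchy--Schwarz inequality and Parseval's identity give (i).

By duality, $\sum\xi_\lambda(f)^2\le C\|f\|^2$ and $\sum c_\lambda^2\le C\|G\|^2$. It follows that $L_nf\to f$ in $\cH$ for $f\in\cH$, and that $\langle G,L_nB\rangle\to Z$ in mean square.

(ii) The first inequality follows from (i) and \eqref{eq:sigma}. Let $f\in\cH$ vanish outside $I$, take $\tau=\{0,1\}\cup\partial I$, and put $s_l=\max_{j(\mu)=l}|\xi_\mu(f)|$. Each level contains a bounded number of intervals with $d_\lambda<9$. For these, the Schauder series of $f$ gives
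\[
2^{jH}\max_{\bar\lambda}|f|\le C\sum_ls_l\,2^{-|l-j|\min(H,1-H)} .
\]
By \eqref{eq:a}, $\sum a_\lambda(f)^2\le C\|f\|^2$. Hence $f=\sum a_\lambda(f)e_\lambda$ in $\cH$, and only intervals with $\bar\lambda\subset I$ occur. This proves the second inequality. It also shows that functions with compact support in $I$ are dense among those vanishing outside $I$, which is equivalent to the last assertion.
\end{proof}

For a gap $I$ of $\tau$ let $\cW_I=\{\lambda\subset I:4\le d_\lambda<19\}$. If $t\in\lambda\in\cW_I$, then $3<2^jd(t)<20$. So each point lies in at most six of these intervals, and every finite subfamily splits into six families of disjoint intervals. Put
\[
w_\lambda=w(x,2^{-j}),\qquad
\tilde c_\lambda^{\,2}=\sum_{\mu\subset\lambda}\frac{|\mu|}{|\lambda|}c_\mu^2,\qquad
S_{\lambda,n}(f)=\sum_{\mu\subset\lambda,\ j(\mu)\le n}c_\mu\xi_\mu(f).
\]
The last definition is used for dyadic $\lambda$; for other $\lambda$ put $S_{\lambda,n}=0$.

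\begin{lemma}\label{lem:path}
Let $|\tau|<\eta_0$, $f\prec w$ and $r=f-\cP_\tau f$. For every gap $I$ and every $n$,
\[
|\langle G,T_n(r\one_I)\rangle|\le\sum_{\lambda\in\cW_I}\bigl(|S_{\lambda,n}(f)|+C\tilde c_\lambda w_\lambda\bigr).
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:stab}, $r\prec Cw$, and $r=0$ on $\tau$. So $|a_\lambda(r)|\le Cw_\lambda$ when $4\le d_\lambda<9$. The dyadic intervals with $d_\mu\ge9$ form complete subtrees, and the root $\lambda$ of each subtree has $d_\lambda<19$. On such a subtree, $a_\mu(r)=\xi_\mu(f)-\xi_\mu(\cP_\tau f)$. The bound on the second derivative gives $|\xi_\mu(\cP_\tau f)|\le C(|\mu|/|\lambda|)^{2-H}w_\lambda$. Since $\sum_{\mu\subset\lambda}(|\mu|/|\lambda|)^{3-2H}\le C$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

From now on $w=w_B$.

\begin{lemma}\label{lem:tail}
Let $Y_\lambda=|S_{\lambda,n}(B)|+\tilde c_\lambda w_\lambda$. For an open interval $J$ and $\eta>0$, let $v=\sum c_\mu^2$, where the sum runs over $\mu\subset J$ with $|\mu|<\eta$. Then, uniformly in $n$,
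\[
\PP\Bigl(\sup_{\lambda\subset J,\ |\lambda|<\eta}Y_\lambda>t\Bigr)\le2e^{-t^2/(Cv)} .
\]
\end{lemma}

\begin{proof}
Over the indicated intervals, $\sum\tilde c_\lambda^{\,2}\le4v$ and $\sup(\tilde c_\lambda w_\lambda)^2\le\sum\tilde c_\lambda^{\,2}w_\lambda^2$. So \eqref{eq:wB} and Jensen's inequality handle the second term of $Y_\lambda$. Next, order the dyadic intervals concerned so that each is followed immediately by its descendants. Then $S_{\lambda,n}(B)$ is a difference of two partial sums of $\sum c_\mu\xi_\mu(B)$. By Lemma~\ref{lem:hats}(i), the Sudakov--Fernique inequality compares these partial sums with a Gaussian random walk of total variance at most $Cv$. Hence $\E\sup|S_{\lambda,n}(B)|\le C\sqrt v$, and \eqref{eq:borell} applies.
\end{proof}

Put $M_\eta=\sup_{|\tau|<\eta}|Z-Z_\tau|$. Since $Z_\tau$ depends continuously on the positions of the points of $\tau$, this supremum may be taken over rational designs.

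\subsection{The proof of sufficiency}

Let $q$ be a time change of length $M$ with $\cK(q)<\infty$. Let $|\tau|<\eta\le\eta_0$ and $r=B-\cP_\tau B$. As shown in the proof of Lemma~\ref{lem:hats}, $\langle G,L_nr\rangle\to Z-Z_\tau$ in probability. The function $L_nr-T_nr$ is a sum of a bounded number of hats of level $n$, with coefficients at most $Cw_\lambda$. Since $\max_{j(\lambda)=n}|c_\lambda|\to0$, we also have $\langle G,T_nr\rangle\to Z-Z_\tau$.

By Lemma~\ref{lem:path}, $|\langle G,T_nr\rangle|\le C\cV(Y)$, where $Y=(Y_\lambda,\ |\lambda|<\eta)$ does not depend on $\tau$. Put $\delta_\eta^2=\sum_{|\mu|<\eta}c_\mu^2$. By Lemmas~\ref{lem:hats} and~\ref{lem:tail}, the family $Y$ satisfies the assumption of Lemma~\ref{lem:suff} with $K=C$ and with $\min(\sigma,\delta_\eta)$ in place of $\sigma$. Let $\cK_\eta(q)$ be the corresponding integral. Fatou's lemma for finite sets of designs gives $\E M_\eta\le C(M+\cK_\eta(q))$. The integrand is increasing in $\sigma$, so $\cK_\eta(q)\to0$ by dominated convergence. Therefore
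\begin{equation}\label{eq:upper}
\lim_{\eta\to0}\E M_\eta\le C\,\Phi(G).
\end{equation}

\subsection{The proof of necessity}

Assume that $\E M_\eta<\infty$ for some $\eta\le\eta_0$, and fix $k$ with $2^{-k}<\eta$. In this subsection all intervals are disjoint from $D_k$. We must recover the separate terms $\zeta(I)$ from the variables $Z-Z_\tau$, in which the gaps interact. We do this by thinning the gaps at random. We first work on a finite grid, so that all quantities are finite.

For $n>k$ write $Z_{D_n}=N(B)$, where $N(f)$ is a linear combination of the values of $f$ on $D_n\setminus\{0\}$. Put
\[
\zeta_n(I)=Z_{D_n}-Z_{D_n\setminus I},\qquad m_n=\E\cV(\zeta_n)<\infty .
\]
The numbers $c_\lambda$, $\tilde c_\lambda$ now refer to $Z_{D_n}$ instead of $Z$, and $Y'_\lambda=\tilde c_\lambda w_\lambda$. Lemma~\ref{lem:hats}(ii) gives $\sum_{\mu\subset J}c_\mu^2\le C\E\zeta_n(J)^2$, because $D_n\setminus J\subset[0,1]\setminus J$. On each gap of $D_k$, apply Lemma~\ref{lem:nec} to $\zeta_n$, and then Lemmas~\ref{lem:tail} and~\ref{lem:suff} to $Y'$. Summing over these gaps, we get
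\begin{equation}\label{eq:comp}
\E\cV(Y')\le Cm_n .
\end{equation}

Fix the trajectory. Take a collection attaining $\cV(\zeta_n)$ in which every interval meets $D_n$. Keep every second interval, then keep only those with one sign of $\zeta_n$, making the better choice both times. Enlarge each remaining interval to the largest open interval that contains the same points of $D_n$. We obtain a collection $\cA$ of disjoint intervals with endpoints in $D_n$ such that
\[
\Bigl|\sum_{I\in\cA}\zeta_n(I)\Bigr|\ge\tfrac14\cV(\zeta_n).
\]

For $\cA'\subset\cA$ put $\tau=D_n\setminus\bigcup\cA'$ and $r=B-\cP_\tau B$. Write $\cP^I=\cP_{D_n\setminus I}$. For $I\in\cA'$ we have $\cP^I\cP_\tau=\cP_\tau$. Hence
\[
r=(B-\cP^IB)+\cP^Ir=(B-\cP^IB)+\sum_{J\in\cA',\ J\ne I}\cP^I(r\one_J).
\]
Since $Z_{D_n}-Z_\tau=\sum_{I\in\cA'}N(r\one_I)$ and $\zeta_n(I)=N((B-\cP^IB)\one_I)$, it follows that
\begin{equation}\label{eq:inter}
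Z_{D_n}-Z_\tau=\sum_{I\in\cA'}\zeta_n(I)+\sum_{I,J\in\cA',\ I\ne J}N\bigl(\one_I\cP^I(r\one_J)\bigr).
\end{equation}

For distinct $I,J\in\cA$ define
\[
A_{IJ}=\sup\bigl\{N(\one_I\cP^If):\ f\prec w,\ f=0\text{ outside }J\bigr\}.
\]
These numbers do not depend on $\cA'$. If functions $f_J\prec w$ vanish at the endpoints of the respective intervals $J$, then $\sum_Jf_J\one_J\prec Cw$, because $y^Hw(x,y)$ increases in $y$. This has two consequences. First, since $r\prec Cw$, each term of the double sum in \eqref{eq:inter} has modulus at most $CA_{IJ}$. Second, the functions in the definitions of $A_{IJ}$, $J\ne I$, can be added to form a single function $f\prec Cw$ that vanishes on $I$. For this $f$ we have $S_{\lambda,l}(f)=0$ whenever $\lambda\subset I$. Apply Lemma~\ref{lem:path} to the design $D_n\setminus I$ with $T_l$, and let $l\to\infty$. This gives $\sum_{J\ne I}A_{IJ}\le C\sum_{\lambda\in\cW_I}Y'_\lambda$, and so
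\[
\sum_{I\ne J}A_{IJ}\le C\,\cV(Y').
\]

Now include each interval of $\cA$ in $\cA'$ independently with probability $\delta$, and average \eqref{eq:inter} over this choice. All the designs involved contain $D_k$. We obtain the pathwise inequality
\[
\tfrac14\delta\,\cV(\zeta_n)\le2M_\eta+C\delta^2\,\cV(Y').
\]
By \eqref{eq:comp}, $m_n\le8\delta^{-1}\E M_\eta+C\delta m_n$. Choosing $\delta$ small gives $m_n\le C\E M_\eta$, uniformly in $n$.

For each $I$ we have $\zeta_n(I)\to\zeta(I)$ in mean square. Therefore $\sum_Jm_\zeta(J)\le C\E M_\eta$, the sum being over the gaps of $D_k$. By Lemma~\ref{lem:hats}(ii), Lemma~\ref{lem:nec} applies to $\zeta$ on each of these gaps. Remark~\ref{rem:glue} then yields
\begin{equation}\label{eq:lower}
\Phi(G)\le C\E M_\eta .
\end{equation}

\subsection{Completion of the proof of Theorem~\ref{th:main}}

Either $M_\eta=\infty$ almost surely for all $\eta$, or $M_\eta$ is integrable for small $\eta$. In the second case $\var M_\eta\to0$ by \eqref{eq:L2} and \eqref{eq:borell}. Since $M_\eta$ is monotone, $\lim_{\eta\to0}M_\eta=\lim_{\eta\to0}\E M_\eta$ almost surely in both cases. By \eqref{eq:mle} and \eqref{eq:L2}, this limit equals $\|G\|^2\Delta$. So \eqref{eq:upper} and \eqref{eq:lower} give \eqref{eq:main}.

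Finally, for each $l$ choose a finite set of designs with mesh less than $1/l$ over which the maximum of $|\hat\theta_\tau-\hat\theta|$ exceeds $\min(\Delta,l)-1/l$ with probability at least $1-2^{-l}$. List these sets one after another. By the Borel--Cantelli lemma, the upper limit along the resulting sequence equals $\Delta$. The equivalence of statements 1--3 follows.\qed

\end{document}
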